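# Approximate Inference in Two-Layer Belief Networks with a Nearly Quadratic Number of Findings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-layer belief networks with $N$ binary inputs, weights of order $1/N$, and evidence on $K$ outputs. Kearns and Saul gave upper and lower bounds on the probability of the evidence whose gap is $O(\sqrt{\ln N/N})$ for fixed $K$. For a class of log-concave transfer functions that includes the sigmoid and the leaky noisy-OR, we compute, in randomized polynomial time, bounds whose *ratio* is arbitrarily close to one whenever $K\le cN^2/(\ln N\,(\ln\ln N)^2)$. The guarantee holds for all biases and all evidence, and it extends to posterior probabilities. For sigmoid networks the range is optimal up to a factor of order $(\ln\ln N)^2$, since the problem is NP-hard with $CN^2/\ln N$ findings. Without log-concavity it can be NP-hard with $N^{1+\delta}$ findings.

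## 1 Introduction

One approach to inference in densely connected networks rests on the fact that a weighted sum of many inputs is nearly constant. Kearns and Saul [11] turned this fact into upper and lower bounds on the probability $Z$ of $K$ findings. Faster polynomial rates in $N$ were later obtained from Taylor expansions [17, 18], and related bounds come from convex duality [9]. Because $Z$ is typically exponentially small in $K$, the quantity that matters is the ratio of the bounds. In [11], pushing the large deviation term below $Z$ generally requires deviation parameters of order $\sqrt{K/N}$. Each finding pays for this, so the ratio stays near one only for $K$ up to about $N^{1/3}$.

A second approach is to sample from the posterior. The log-likelihood has second derivatives of order $K/N^2$, so Dobrushin's condition makes Gibbs sampling efficient for $K$ up to a small multiple of $N$. More is known when the log-likelihood is exactly quadratic. The strongest criterion we know of, due to Guo, Spielman and Zhang [8], covers all concave quadratics with coefficients $O(N^{-1/3})$. In our scaling this corresponds to $K$ of order $N^{5/3}$.

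Here we reach
$$K\le \frac{cN^2}{\ln N\,(\ln\ln N)^2}$$
for the actual, non-quadratic likelihood. In this range weighted sums still obey a large deviation bound *after* conditioning on arbitrary evidence, and the Gibbs sampler mixes rapidly. Marginal and posterior probabilities can therefore be computed to any relative accuracy. Unless NP = RP, the range cannot be extended to $CN^2/\ln N$.

The main idea is to observe the inputs through Gaussian noise. In a quadratic model, flipping one input has the same effect on the others as a small translation of the observation. Conditional expectations vary slowly under such translations, so a flip can be replaced by a derivative, and concavity can then be used as though the inputs were continuous. The replacement fails only when the noise has a large deviation. Making this polynomially unlikely costs the factor $\ln N$.

Section 2 fixes notation. Section 3 proves covariance bounds for quadratic models. Section 4 transfers them to belief networks and gives the algorithm. Section 5 proves the hardness results, and Section 6 returns to earlier work and to the limitations of ours.

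## 2 Definitions and Preliminaries

We use the model of [11].

**Definition 1** *A* **two-layer $f$-network** *has independent inputs $X_1,\dots,X_N\in\{0,1\}$ with biases $p_j=\Pr[X_j=1]$, and weights satisfying $|\theta_{ij}|\le\tau/N$. Given $X$, the binary outputs are independent, with $\Pr[Y_i=1\mid X]=f(\theta_i\cdot X)$.*

**Definition 2** *The transfer function $f$ is* **$L$-regular** *if, on an interval containing all the weighted sums, both $\varphi=-\ln f$ and $\varphi=-\ln(1-f)$ are $C^4$ and satisfy*
$$|\varphi'|\le L,\qquad 0\le\varphi''\le L,\qquad |\varphi'''|,\ |\varphi''''|\le L\varphi''.$$

The sigmoid is 1-regular on the whole line. The noisy-OR function $1-e^{-\theta_0-x}$ with a fixed leak $\theta_0>0$ is regular on $[0,\tau]$, and the probit is regular on $[-\tau,\tau]$. We treat $f$, $L$ and $\tau$ as fixed, and assume that $f$ can be evaluated efficiently.

Fix evidence $Y_1=y_1,\dots,Y_K=y_K$. Put $\varphi_i=-\ln f$ if $y_i=1$ and $\varphi_i=-\ln(1-f)$ otherwise. The probability of the evidence is
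$$Z=\mathbf E\,e^{-U(X)},\qquad U(x)=\sum_{i=1}^K\varphi_i(\theta_i\cdot x).\tag{1}$$
For any energy $U$ and *field* $h\in\mathbb R^N$, let $\mu_{U,h}(x)\propto e^{h\cdot x-U(x)}$ on $\{0,1\}^N$. The posterior is the case $h_j=\ln(p_j/(1-p_j))$. Fixing some inputs, or allowing $p_j\in\{0,1\}$, is a limit of such fields.

For a distribution on $\{0,1\}^N$, we write $\Sigma$ for the covariance matrix and $D$ for its diagonal part. We shall be interested in the Poincaré inequality
$$\operatorname{Var}u\le N\,\mathcal E(u)\ \text{ for all } u,\qquad \mathcal E(u)=\sum_j\mathbf E\operatorname{Var}(u\mid X_{-j}).\tag{2}$$
It says that the Gibbs sampler, which resamples one random input at each step, has spectral gap at least $N^{-2}$.

Throughout, $|\cdot|$ is the Euclidean norm and $N$ is sufficiently large. The letter $C$ denotes constants that may change from line to line. They are absolute in Section 3, and may depend on $f,L,\tau$ afterwards. We put
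$$c_N=\frac{c_0}{\ln N\,(\ln\ln N)^2},$$
where $c_0>0$ is a small absolute constant chosen in the proof of Lemma 4.

## 3 Covariance Bounds

Our first lemma allows us to assume (2) while proving a covariance bound. Its first step is the spectral independence argument of [2], in the form given in [5].

**Lemma 1** *Let $U$ be any energy. Suppose that each $\mu_{tU,h}$ ($0\le t\le1$, $h\in\mathbb R^N$) that satisfies (2) also satisfies $\Sigma\preceq\frac54D+N^{-9}I$. Then all these distributions satisfy both (2) and $\Sigma\preceq\frac32D$.*

**Proof:** Let $\Lambda(t)$ be the least number such that $\Sigma\preceq\Lambda(t)D$ under $\mu_{tU,h}$ for all $h$. Changing $t$ by $s$ changes every probability, and hence every variance, by a factor of at most $e^{2|s|\max|U|}$. So $\Lambda$ is continuous, and $\Lambda(0)=1$. It suffices to show that $\Lambda(t)\le3/2$ implies both (2) and $\Lambda(t)\le1.3$.

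Suppose $\Lambda(t)\le3/2$. Taking limits of fields, $\Sigma\preceq\frac32D$ still holds when some inputs are fixed. By Cauchy–Schwarz,
$$\sum_j\operatorname{Var}\mathbf E[u\mid X_j]=\sum_j\frac{\operatorname{Cov}(u,X_j)^2}{D_{jj}}\le\tfrac32\operatorname{Var}u,$$
where $j$ runs over the free inputs. Revealing a random one of $n\ge2$ free inputs thus retains, on average, at least a fraction $1-\frac3{2n}\ge(1-\frac1n)^2$ of the variance. Multiplying over $n=N,\dots,2$ gives $\mathcal E(u)/N\ge N^{-2}\operatorname{Var}u$, which is (2). By hypothesis, $\Sigma\preceq\frac54D+N^{-9}I$ for every field.

It remains to remove the additive term. Given $j\ne k$, adjust $h_j,h_k$ so that $X_j$ and $X_k$ are both unbiased. Their correlation is then at most $1/3$ in absolute value, so their odds ratio lies in $[1/4,4]$. The adjustment does not change the odds ratio. Hence under the original field, with $q_b=\Pr[X_k=1\mid X_j=b]$,
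$$|\Sigma_{jk}|=D_{jj}\,|q_1(1-q_0)-q_0(1-q_1)|\le3D_{jj}\min_bq_b\,\min_b(1-q_b)\le3D_{jj}D_{kk}.$$
Call $j$ rare if $D_{jj}<N^{-6}$. In the correlation matrix $D^{-1/2}\Sigma D^{-1/2}$, off-diagonal entries involving a rare index are at most $3N^{-3}$ in absolute value. The block of the other indices has norm at most $\frac54+N^{-3}$. The whole matrix therefore has norm at most $1.3$. □

The next lemma is a case of an inequality of Nevai and Totik [16]. We include a short proof using the Meixner–Pollaczek polynomials.

**Lemma 2** *Let $\|\cdot\|_w$ be the $L^2$ norm for the probability density $w(r)=b/(2\cosh(\pi br/2))$. Every polynomial $P$ of degree at most $n$ satisfies $\|P'\|_w\le b(1+\ln n)\|P\|_w$.*

**Proof:** By scaling, take $b=1$, so that $\int e^{ar}w(r)\,dr=1/\cos a$. Define polynomials by $\sum_kP_k(r)t^k=e^{r\arctan t}/\sqrt{1+t^2}$. The product of the generating functions at $t$ and $s$ integrates to $1/(1-ts)$, so the $P_k$ are orthonormal. Differentiating in $r$ gives $P_k'=P_{k-1}-P_{k-3}/3+P_{k-5}/5-\cdots$. Thus differentiation is a combination of shift operators with total weight at most $1+\ln n$. □

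We use it to show that certain ratios of entire functions vary slowly.

**Lemma 3** *Let $\ell\ge8$ be an integer, $\lambda>0$, $\varepsilon=\lambda\ln\ell\le1$ and $S=\ell/\lambda$. Let $Q,R$ be entire and real on the real line. Suppose that for complex $|z|\le S$ and real $|r|\le S$,*
$$|Q(z)|\le e^{3\lambda|z|},\qquad Q(r)\ge e^{-3\lambda|r|},\qquad |R(z)|\le Me^{7\lambda|z|}.$$
*Then $\gamma=R/Q^2$ satisfies, for $0\le s\le1$,*
$$\lambda\int_{|r|\le1/\lambda}(\gamma(r+s)-\gamma(r))^2dr\le C\varepsilon^2\lambda\int_{|r|\le S}\gamma(r)^2e^{-8\lambda|r|}dr+CM^2e^{-\ell}.$$

**Proof:** Let $P$ be the Taylor polynomial of $R$ at $0$ of degree $n=7\ell$. Cauchy's estimate at radius $S$ gives
$$|R(r)-P(r)|\le M(e/4)^{7\ell}\le Me^{-2\ell}\qquad(|r|\le S/4).$$
The estimate at radius $k/(7\lambda)$ bounds the $k$th term of $P(r)$ by $M(7e\lambda|r|/k)^k\le Me^{7\lambda|r|}$, for every real $r$.

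Take $b=40\lambda/\pi$ in Lemma 2, so that $w(r)$ is within constant factors of $\lambda e^{-20\lambda|r|}$. The region $|r|>S/4$ contributes at most $Cn^2M^2e^{-3\ell/2}$ to $\|P\|_w^2$. On the remaining region $R^2\le\gamma^2e^{12\lambda|r|}$, so
$$\|P\|_w^2\le C\lambda\int_{|r|\le S}\gamma^2e^{-8\lambda|r|}dr+CM^2e^{-\ell}.\tag{3}$$
By Taylor's formula and Lemma 2,
$$\|P(\cdot+s)-P\|_w\le(e^{b(1+\ln n)}-1)\|P\|_w\le C\varepsilon\|P\|_w.$$
On $|r|\le2/\lambda$ the function $Q^{-2}$ is bounded by $C$, and its derivative by $C\lambda$. So for $|r|\le1/\lambda$,
$$|\gamma(r+s)-\gamma(r)|\le C|P(r+s)-P(r)|+C\lambda|P(r)|+CMe^{-2\ell}.$$
Square this, integrate, and apply (3). □

We turn to quadratic energies. Let $V$ be a square matrix whose columns satisfy $|v_j|^2=c_N$. Let $X$ have distribution proportional to $e^{h\cdot x-|Vx|^2/2}$. With $\sigma=10$ and independent standard Gaussian vectors $g,g'$, set
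$$W=VX+\sigma g,\qquad \zeta=\sigma g'/\sqrt2,\qquad\omega=(W,\zeta).$$
The following lemma is the central estimate. The term $|V\alpha|^2$ appears on its left side, where it helps, because the energy is convex.

**Lemma 4** *Let $a\in\mathbb R^N$ with $|a|\le1$, and let $G:\mathbb R^N\to[-\sqrt N,\sqrt N]$ be measurable. Let $F$ be the convolution of $G$ with the law of $\zeta$. Put*
$$\psi=a\cdot X+F(VX+\zeta),\qquad\alpha_j=\operatorname{Cov}(X_j,\psi\mid\omega),\qquad d_j=\operatorname{Var}(X_j\mid\omega).$$
*Then*
$$0.99\,\mathbf E\sum_j\frac{\alpha_j^2}{d_j}+\mathbf E|V\alpha|^2\le\mathbf E\big[a\cdot\alpha+V\alpha\cdot\nabla F(VX+\zeta)\big]+N^{-20}.$$

**Proof:** Let $\kappa=1+\sigma^{-2}$ and
$$\beta_j=a_j+\mathbf E[v_j\cdot\nabla F(VX+\zeta)\mid\omega]-\kappa\operatorname{Cov}(v_j\cdot VX,\psi\mid\omega).\tag{4}$$
Then $\alpha\cdot\beta=a\cdot\alpha+V\alpha\cdot\mathbf E[\nabla F\mid\omega]-\kappa|V\alpha|^2$. It therefore suffices to prove, for each $j$, that
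$$\mathbf E\,\alpha_j\beta_j\ge0.99\,\mathbf E[\alpha_j^2/d_j]-N^{-21}.\tag{5}$$

Fix $j$ and write $v=v_j$. For $k=0,1$, let $\mathbf E_k$ denote expectation given $\omega$ and $X_j=k$, and let $\rho_k(\omega)$ be the joint density of $\omega$ and the event $X_j=k$. Put $m=\rho_0\rho_1/(\rho_0+\rho_1)$. We use the inner product
$$\langle u,u'\rangle=\int uu'\,m\,d\omega=\mathbf E[d_juu']$$
and its norm $\|\cdot\|$. With $\Delta=\mathbf E_1\psi-\mathbf E_0\psi$ we have $\alpha_j=d_j\Delta$. So (5) reads $\langle\Delta,\beta_j\rangle\ge0.99\|\Delta\|^2-N^{-21}$.

*A flip is a translation.* Define
$$\omega_r=(W-r(\sigma^2+1)v,\ \zeta+rv),\qquad\chi=\frac{\sqrt2\,v\cdot g'-(\sigma^2+1)\,v\cdot g}{\sigma}.$$
The variable $\chi$ is a centered Gaussian of variance $\eta=c_N((\sigma^2+1)^2+2)/\sigma^2$. Translating the Gaussian densities gives
$$\rho_k(\omega_r)=\rho_k(\omega)\,e^{-\eta r^2/2}Q_k(r),\qquad Q_k(z)=\mathbf E_ke^{-z\chi}.\tag{6}$$
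For fixed $\omega$, $\chi$ equals $\kappa v\cdot VX$ plus a constant. The law of $X$ given $\omega$ is proportional to
$$\exp\big(h\cdot x+\sigma^{-2}W\cdot Vx-\kappa|Vx|^2/2\big).$$
Passing from $\omega$ to $\omega_r$ tilts this law by $e^{-r\kappa v\cdot Vx}$. Changing $x_j$ from 0 to 1 tilts the other inputs by $e^{-\kappa v\cdot Vx}$. Hence $X_{-j}$ has the same law given $(\omega,X_j=1)$ as given $(\omega_1,X_j=0)$.

Let $\gamma(\omega)$ be the right side of (4) with the additional conditioning $X_j=0$, and let
$$H(z)=\mathbf E_0\big[e^{-z\chi}\big(a\cdot X+za_j+F(VX+\zeta+zv)\big)\big].$$
Differentiation gives $(H/Q_0)'(r)=\gamma(\omega_r)$. The ratio $H/Q_0$ equals $\mathbf E_0\psi$ at $0$ and $\mathbf E_1\psi$ at $1$. Together with the law of total covariance, this yields
$$\Delta=\int_0^1\gamma(\omega_s)\,ds,\qquad\beta_j=(1-p)\gamma(\omega)+p\,\gamma(\omega_1)-d_j\,b\,\Delta.\tag{7}$$
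Here $p=\Pr[X_j=1\mid\omega]$ and
$$b=\kappa(\mathbf E_1-\mathbf E_0)[v\cdot VX]=\kappa c_N+(\ln Q_0)'(0)-(\ln Q_0)'(1).$$
For every $\omega$ we have the crude bounds $|\Delta|\le4\sqrt N$ and $|\gamma|,|b\Delta|\le N^2$.

*Large deviations of the noise.* Put $\ell=\lceil100\ln N\rceil$, $\lambda=\sqrt{\eta\ell}$, $S=\ell/\lambda$ and $\varepsilon=\lambda\ln\ell$. Then $\eta S=\lambda$ and $\varepsilon\le C\sqrt{c_0}$. Let $B_k$ be the set of $\omega$ with $\mathbf E_ke^{\chi^2/4\eta}>e^\ell$, and call $\omega$ *good* if it lies outside $B_0\cup B_1$. Markov's inequality gives $\int_{B_k}\rho_k\le\sqrt2e^{-\ell}$. Since $m\le\min(\rho_0,\rho_1)$, Equation (6) and Cauchy–Schwarz give, for $|r|\le1/\lambda$,
$$\int_{B_0\cup B_1}m(\omega_r)\,d\omega\le\sum_k\mathbf E\big[\mathbf 1\{X_j=k,\ \omega\in B_k\}\,e^{-r\chi-\eta r^2/2}\big]\le CN^{-50}.\tag{8}$$

Let $\omega$ be good. From $2S|\chi|\le4\ell+\chi^2/4\eta$ we get $\mathbf E_ke^{2S|\chi|}\le e^{5\ell}$. Jensen's inequality then gives
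$$|Q_k(z)|\le\mathbf E_ke^{|z||\chi|}\le e^{3\lambda|z|}\qquad(|z|\le2S).$$
For real $r$ in this range, $Q_k(r)\ge1/Q_k(-r)\ge e^{-3\lambda|r|}$. Cauchy's estimate now shows that $|b|\le C\lambda$. Also, $m$ is increasing and homogeneous of degree one in $(\rho_0,\rho_1)$, so (6) gives
$$e^{-4\lambda|r|}\le m(\omega_r)/m(\omega)\le e^{4\lambda|r|}\qquad(|r|\le S).\tag{9}$$
As a Gaussian convolution, $F$ is entire, and $|F(u+zv)|\le\sqrt Ne^{c_N|z|^2/\sigma^2}$ for real $u$. Hence $|H(z)|\le Ne^{4\lambda|z|}$ for $|z|\le2S$. It follows that $R=H'Q_0-HQ_0'$ satisfies $|R(z)|\le CNe^{7\lambda|z|}$ for $|z|\le S$. So Lemma 3 applies to $r\mapsto\gamma(\omega_r)$ with $M=CN$.

*Averaging.* Multiply the conclusion of Lemma 3 by $m(\omega)$ and integrate over good $\omega$. Use (9) to replace $m(\omega)$ by $m(\omega_r)$ in both integrals. This leaves the integrable factor $\lambda e^{-4\lambda|r|}$ on the right. By (8), adding the remaining $\omega$ on the left costs at most $CN^{-46}$. Translation invariance of $d\omega$ then gives
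$$\|\gamma(\omega_s)-\gamma(\omega)\|\le C\varepsilon\|\gamma\|+CN^{-23}\qquad(0\le s\le1).$$
Likewise $\|b\Delta\|\le C\lambda\|\Delta\|+CN^{-23}$. By (7), both $\|\Delta-\gamma\|$ and $\|\beta_j-\gamma\|$ are at most $C\varepsilon\|\gamma\|+CN^{-23}$. If $c_0$ is small enough, it follows that $\|\beta_j-\Delta\|\le0.01\|\Delta\|+CN^{-23}$. Taking the inner product with $\Delta$ proves (5). □

Lemma 4 controls the variance that remains after $W$ is observed. Iterating it also controls the variance that $W$ explains. The resulting theorem makes no assumption on the rank of $A$, and its norm may be as large as $Nc_N$.

**Theorem 5** *Let $U(x)=\frac12x^{\mathsf T}Ax$, where $A\succeq0$ and $A_{jj}\le c_N$ for all $j$. For every field, $\mu_{U,h}$ satisfies (2), and*
$$\Sigma\preceq1.1\,D+N^{-10}I,\qquad\Sigma\preceq105\,(I+A)^{-1}.\tag{10}$$

**Proof:** By Lemma 1 it suffices to derive (10) from (2). Since $x_j^2=x_j$, we may raise each diagonal entry of $A$ to $c_N$ and compensate in the field. This only strengthens (10). Write $A=V^{\mathsf T}V$ and put $\delta=N^{-20}$.

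Fix a unit vector $a$, and define
$$u_0(x)=a\cdot x,\qquad G_k(W)=\mathbf E[u_k(X)\mid W],\qquad u_{k+1}(X)=\mathbf E[G_k(W)\mid X].$$
These functions are bounded by $\sqrt N$, and $\nabla G_k=\sigma^{-2}V\operatorname{Cov}(X,u_k\mid W)$. Let $J_k=\mathbf E|\nabla G_k(W)|^2$ and $T=\mathbf E\operatorname{Var}(u_0\mid W)$.

First apply Lemma 4 with $G=0$. Here $\mathbf E[a\cdot\alpha]=T$, so $J_0\le\sigma^{-4}(T+\delta)$. Since $\mathbf Ed_j\le D_{jj}$, Cauchy–Schwarz gives $T^2\le(a^{\mathsf T}Da)(T+\delta)/0.99$, and therefore
$$T\le a^{\mathsf T}Da/0.99+\delta.\tag{11}$$

Next apply Lemma 4 with no linear term and with $G=G_k$. The average of $F(Vx+\zeta)$ over $\zeta$ is $u_{k+1}(x)$, so $\nabla G_{k+1}=\sigma^{-2}\mathbf E[V\alpha\mid W]$. The lemma and Jensen's inequality give
$$\sigma^4J_{k+1}\le\mathbf E|V\alpha|^2\le\mathbf E|\nabla F(VX+\zeta)|^2+2\delta\le J_k+2\delta.$$
Thus $J_k\le\sigma^{-4(k+1)}T+\delta$. By the Gaussian Poincaré inequality,
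$$\begin{aligned}\operatorname{Var}G_k-\operatorname{Var}G_{k+1}&=\mathbf E\operatorname{Var}(G_k\mid X)+\mathbf E\operatorname{Var}(u_{k+1}\mid W)\\&\le2\,\mathbf E(G_k-u_{k+1})^2\le2\sigma^2J_k.\end{aligned}\tag{12}$$

We use (2) only to end this iteration. Given $X_{-j}$, let $p=\Pr[X_j=1\mid X_{-j}]$, and let $\phi_0,\phi_1$ be the two possible Gaussian densities of $W$. Observing $W$ multiplies the expected variance of any function of $X_j$ by
$$\int\frac{\phi_0\phi_1}{(1-p)\phi_0+p\phi_1}\ge\int\min(\phi_0,\phi_1)\ge\frac12.$$
So for every $u$ and $j$,
$$\mathbf E\operatorname{Var}(u\mid W)\ge\mathbf E\operatorname{Var}(u\mid W,X_{-j})\ge\tfrac12\mathbf E\operatorname{Var}(u\mid X_{-j}).$$
Averaging over $j$ and using (2) gives $\mathbf E\operatorname{Var}(u\mid W)\ge\operatorname{Var}u/(2N^2)$. Hence $\operatorname{Var}G_{k+1}\le(1-\frac1{2N^2})\operatorname{Var}G_k$. Summing (12) over $k<N^3$,
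$$\operatorname{Var}u_0=T+\operatorname{Var}G_0\le T+\frac{2\sigma^2T}{\sigma^4-1}+2\sigma^2N^3\delta+Ne^{-N/2}\le1.03\,T+N^{-16}.\tag{13}$$
Equations (11) and (13) give the first bound in (10).

For the second, apply (13) by homogeneity to $a=V^{\mathsf T}b$ with $|b|=1$. Then $|a|^2\le N$, and $T\le\mathbf E(b\cdot VX-b\cdot W)^2=100$. So $V\Sigma V^{\mathsf T}\preceq104I$. Since also $\Sigma\preceq I$, we get $\Sigma^{1/2}(I+A)\Sigma^{1/2}\preceq105I$. □

## 4 Bounds on Marginal Probabilities

We return to belief networks. Throughout this section $f$ is $L$-regular and
$$K\le\frac{c_0}{2L\tau^2}\cdot\frac{N^2}{\ln N\,(\ln\ln N)^2}.\tag{14}$$
Section 4.1 shows that the posterior inherits the behavior of a nearby quadratic model. Section 4.2 turns this into bounds on $Z$.

### 4.1 Averaging Under the Posterior

**Theorem 6** *Assume (14), with $N$ large in terms of $L$ and $\tau$. For all biases and all evidence, the posterior satisfies (2). Moreover, for every nonzero $a\in\mathbb R^N$ and every $\epsilon>0$,*
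$$\Pr\Big[\big|a\cdot X-\mathbf E[a\cdot X\mid Y=y]\big|>\epsilon\ \Big|\ Y=y\Big]\le2e^{-4\epsilon^2/(3|a|^2)}.\tag{15}$$
*The same holds with $U$ replaced by $tU$, for $0\le t\le1$.*

For independent inputs, Hoeffding's inequality is (15) with $2$ in place of $4/3$. So the evidence may move the mean of a weighted sum a long way, but it barely weakens the concentration bound about the new mean.

**Proof:** We verify the hypothesis of Lemma 1. This gives (2), and it gives $\Sigma\preceq\frac38I$ for every field. Since $\Sigma$ is the Hessian of the log-partition function in the field, $\ln\mathbf Ee^{a\cdot(X-\mathbf EX)}\le\frac3{16}|a|^2$, and (15) follows by Markov's inequality.

The functions $t\varphi_i$ obey the inequalities of Definition 2, so we absorb $t$ into them. Assume that $\mu=\mu_{U,h}$ satisfies (2).

*A quadratic model.* For $\bar x\in[0,1]^N$, replace $U$ by its second-order Taylor polynomial at $\bar x$, and call the resulting distribution $\nu$. By Brouwer's theorem we can choose $\bar x$ so that $\mathbf E_\nu X=\bar x$. The Hessian of this polynomial is
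$$A=\sum_ib_i\theta_i\theta_i^{\mathsf T},\qquad b_i=\varphi_i''(\theta_i\cdot\bar x),$$
and $A_{jj}\le c_N/2$ by (14). Let $R$ be the Taylor remainder, so that $\mu\propto\nu e^{-R}$. Define
$$B=\frac{I+A}{210},\qquad\xi=B^{1/2}(X-\bar x),\qquad w_i=B^{-1/2}\theta_i,\qquad\|z\|_*^4=\sum_ib_i(w_i\cdot z)^4.$$
Then
$$|w_i|^2\le C/N,\qquad\sum_ib_iw_iw_i^{\mathsf T}\preceq CI,\qquad\sum_ib_i|w_i|^4\le Cc_N.\tag{16}$$
Regularity gives $\varphi_i''(\theta_i\cdot x)\le e^{L\tau}b_i$ for all $x\in[0,1]^N$. With $k_i=\varphi_i'''(\theta_i\cdot\bar x)/6$, we therefore have $|k_i|\le Lb_i$ and
$$\Big|R-\sum_ik_i(w_i\cdot\xi)^3\Big|\le C\|\xi\|_*^4.\tag{17}$$

*The remainder is nearly constant under $\nu$.* Let $X\sim\nu$ and $W=\xi+g$, with $g$ an independent standard Gaussian vector. Given $W$, the inputs follow a quadratic model with matrix $(1+\frac1{210})A$, once the multiple of $I$ is absorbed into the field. Theorem 5 gives $\operatorname{Cov}(\xi\mid W)\preceq I/2$. So the negative log-density of $W$ has Hessian $I-\operatorname{Cov}(\xi\mid W)\succeq I/2$. For any such distribution, the results of Bakry–Émery [3] and Aida–Stroock [1] give
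$$\|H(W)-\mathbf EH(W)\|_{L^p}\le C\sqrt p\,\big\||\nabla H(W)|\big\|_{L^p}\tag{18}$$
for $p\ge2$ and locally Lipschitz $H$.

Since $\mathbf EW=0$, applying (18) to linear functions gives $\mathbf E\|W\|_*^4\le Cc_N$. By (16), the seminorm $\|\cdot\|_*$ is $CN^{-1/4}$-Lipschitz. Now fix $p=\lceil100\ln N\rceil$. By (18), $\|W\|_*$ has $L^{4p}$ norm at most $Cc_N^{1/4}$. The same holds for $\|\xi\|_*$, by Jensen's inequality.

Let
$$H(z)=\sum_ik_i\big((w_i\cdot z)^3-3|w_i|^2\,w_i\cdot z\big).$$
Then $\mathbf E[H(W)\mid X]$ is the cubic sum in (17). By (16),
$$|\nabla H(z)|^2\le C\sum_ib_i\big((w_i\cdot z)^2-|w_i|^2\big)^2\le C(\|z\|_*^4+c_N).$$
Put $r_0=\mathbf EH(W)$. Combining (17), (18) and Jensen's inequality,
$$\|R-r_0\|_{L^p(\nu)}\le C\sqrt{pc_N}+Cc_N=o(1).$$
By Markov's inequality, the set $\mathcal G=\{x:\ |R-r_0|\le0.01,\ \|\xi\|_*\le1\}$ satisfies $\nu(\mathcal G^c)\le N^{-100}$.

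*The posterior has little mass elsewhere.* Along an edge of the cube that starts in $\mathcal G$ we have $\|\xi\|_*\le2$, because $\sum_ib_i\theta_{ij}^4\le1$. On such an edge,
$$|\partial_jR|\le C\sum_ib_i|\theta_{ij}|(w_i\cdot\xi)^2\le C\sqrt{A_{jj}}\,\|\xi\|_*^2=o(1).$$
Write $\mu=z_0\,\nu\,e^{r_0-R}$. Then $\mu(x')\le2z_0\nu(x')$ at every neighbor $x'$ of $\mathcal G$, while $\mu(\mathcal G)\ge z_0/2$. An edge from $\mathcal G$ to $x'\notin\mathcal G$ contributes at most $\mu(x')$ to $\mathcal E(\mathbf 1_{\mathcal G})$. So (2) gives
$$\mu(\mathcal G)\mu(\mathcal G^c)\le2N^2z_0\,\nu(\mathcal G^c),$$
and hence $\mu(\mathcal G^c)\le4N^{-98}$.

Both distributions are thus concentrated on $\mathcal G$, which forces $1/1.03\le\mu/\nu\le1.03$ there. Using $\operatorname{Var}u=\min_c\mathbf E(u-c)^2$, we obtain
$$\Sigma_\mu\preceq1.03\,\Sigma_\nu+4N^{-97}I,\qquad D_\nu\preceq1.03\,D_\mu+N^{-100}I.$$
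With (10) for $\nu$, these give $\Sigma_\mu\preceq\frac54D_\mu+N^{-9}I$, as required. □

### 4.2 Upper and Lower Bounds of Any Accuracy

Our main result follows from Theorem 6 by the standard annealing method [10].

**Theorem 7** *Let $f$ be $L$-regular. There is a randomized algorithm that takes a two-layer $f$-network, evidence satisfying (14), and $\epsilon,\delta\in(0,1)$, and returns numbers with $Z^U\le(1+\epsilon)Z^L$ such that*
$$Z^L\le\Pr[Y_1=y_1,\dots,Y_K=y_K]\le Z^U$$
*with probability at least $1-\delta$. It runs in time polynomial in $N$, $1/\epsilon$ and $\ln(1/\delta)$. The same guarantee holds for the posterior probability of any assignment to any subset of the inputs.*

In [11] the accuracy is dictated by the size of the network, and the rates do not apply to posterior probabilities. Here the accuracy is chosen by the user, and because it is relative, it survives division in Bayes' rule.

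**Proof:** Networks of bounded size can be summed exactly, so let $N$ be large. Put $n=\lceil KL\tau\rceil$, so that $|U(x)-U(0)|\le n$. Let $\mu_k$ be the prior reweighted by $e^{-kU/n}$. Then
$$Z=e^{-U(0)}\prod_{k=0}^{n-1}\mathbf E_{\mu_k}e^{-(U(X)-U(0))/n}.$$
Each random variable here lies in $[1/e,e]$. Estimate each factor by the mean of $O(n/\epsilon^2)$ independent samples. By Chebyshev's inequality, the product has relative error at most $\epsilon/3$ with probability at least $7/8$.

By Theorem 6, the Gibbs sampler for each $\mu_k$ has spectral gap at least $N^{-2}$, and its eigenvalues are nonnegative. Start it at a mode of the prior, whose $\mu_k$-probability is at least $2^{-N}e^{-2n}$. After $O(N^2(N+n+\ln(1/\epsilon)))$ steps per sample, all the samples are jointly within total variation distance $1/8$ of exact ones.

Let $\hat Z$ be the median of $O(\ln(2/\delta))$ independent estimates. Return $Z^L=\hat Z/(1+\epsilon/3)$ and $Z^U=\hat Z/(1-\epsilon/3)$.

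Finally, $\Pr[X_S=x_S\mid Y=y]=\Pr[X_S=x_S]\,Z'/Z$, where $Z'$ is the probability of the evidence when the biases in $S$ are set to $x_S$. Apply the algorithm to both $Z$ and $Z'$, with parameters $\epsilon/3$ and $\delta/2$. □

## 5 Hardness with More Findings

**Theorem 8** *Fix $\tau>0$ and a transfer function that is positive and $C^4$ near $0$, and let $\kappa_f=(\ln f)''(0)$. Approximating $Z$ within a factor of 2 is NP-hard in each of the following cases:*

*(a) $\kappa_f<0$ and $K\le CN^2/\ln N$, for a suitable constant $C$;*

*(b) $\kappa_f>0$ and $K\le N^{1+\delta}$, for any fixed $\delta>0$.*

Part (a) includes the sigmoid, and it nearly matches (14). It exploits the fact that a sum of inputs is an integer. This leaves a faint periodic ripple in a convex energy, and repetition amplifies the ripple. Part (b) shows that log-concavity cannot simply be dropped from Theorem 7. Both reductions encode a vertex by a block of variables, as is common for dense Ising models [7].

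**Proof:** We reduce from MAX-CUT on a graph with $n$ vertices, $n$ large. All findings are positive, and outputs come in pairs with weighted sums $\pm z$. A pair contributes the factor
$$f(z)f(-z)=f(0)^2\exp\big(\kappa_fz^2+O(z^4)\big).\tag{19}$$
Biases are $1/2$ unless stated otherwise. Rounding the weights to $O(\ln N)$ bits changes $\ln Z$ by $o(1)$, so we ignore it.

(a) Let $a=\pi^2/\ln n$ and $\beta=n^{-5}$, and let $B$ be the power of two in $[n^7,2n^7)$. We use three kinds of input:

- For each vertex $u$, a block of $B$ inputs with average $t_u$.
- One block of $B$ inputs of bias 1, with average $t_0=1$.
- For each $u$ and each $k\le B^2$, two blocks of $n^7$ inputs. The difference of their sums is $S_{uk}$.

This makes $N_0=O(n^{22})$ inputs. Add unconnected inputs until $N=N_0^3$. We shall realize the energy
$$\mathcal Q=a\sum_{u,k}(S_{uk}-t_u)^2+\beta B^2\sum_{\text{edges }uv}(t_u+t_v-t_0)^2.$$

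Write $\mathcal Q$ as a sum of squares of linear forms, in groups of $B^2$. A vertex contributes the forms $\sqrt a(S_{uk}-t_u)$. An edge contributes $B^2$ copies of $\sqrt\beta(t_u+t_v-t_0)$. Add zero groups until the number of groups is a power of two, and let $r$ be the total number of forms.

Transform the forms by a Hadamard matrix $H_1\otimes H_2$, with $H_2$ acting within groups. Take $H_2$ to be a tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$, so that its row sums equal $B$. The new forms $z_1,\dots,z_r$ satisfy $\sum_iz_i^2=r\mathcal Q$. Their coefficients are at most $\sqrt a+n^2\sqrt\beta\le2\sqrt a$ in absolute value.

For each $i$, create $J=\lceil4aN^2/(|\kappa_f|\tau^2r)\rceil$ pairs of outputs with weighted sums $\pm z_i/\sqrt{Jr|\kappa_f|}$. The weights are at most $\tau/N$ in absolute value, and $K=2Jr=O(N^2/\ln N)$. The quartic terms in (19) total $O(K(N_0/N)^4)=o(1)$. Hence
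$$Z=(1+o(1))\,f(0)^K\,\mathbf Ee^{-\mathcal Q}.$$

Next we sum out the $S_{uk}$. Let $\pi_0=\Pr[S_{uk}=0]$. The binomial probabilities satisfy $1-s^2/n^7\le\Pr[S_{uk}=s]/\pi_0\le1$. So, uniformly in $t\in[0,1]$,
$$\mathbf Ee^{-a(S_{uk}-t)^2}=\pi_0\,\vartheta(t)\big(1+O(n^{-7}\ln n)\big),$$
where, by Poisson summation,
$$\vartheta(t)=\sum_{s\in\mathbb Z}e^{-a(s-t)^2}=\sqrt{\pi/a}\,\Big(1+2\sum_{k\ge1}n^{-k^2}\cos2\pi kt\Big).$$
It follows that
$$\ln\mathbf E[e^{-\mathcal Q}\mid t]=nB^2\ln(\pi_0\vartheta(0))-B^2\big(\Psi(t)+o(\beta)\big),$$
$$\Psi(t)=\sum_u\ln\frac{\vartheta(0)}{\vartheta(t_u)}+\beta\sum_{\text{edges }uv}(t_u+t_v-1)^2.$$

Let $k^*$ be the least possible number of uncut edges. An optimal cut gives a binary $t$ with $\Psi(t)=\beta k^*$, and this $t$ has probability $2^{-nB}=e^{-o(\beta B^2)}$. For arbitrary $t$, let $d_u$ be the distance from $t_u$ to $\{0,1\}$. The Fourier series gives $\ln(\vartheta(0)/\vartheta(t_u))\ge8d_u^2/n$. Comparing $t$ with its rounding,
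$$\Psi(t)\ge\beta k^*+\sum_u\big(8d_u^2/n-2n\beta d_u\big)\ge\beta\big(k^*-\tfrac1{8n}\big).$$
So $\ln Z$ equals an explicitly computable number minus $\beta B^2(k^*+o(1))$. Since $\beta B^2\ge n^9$, a factor-2 approximation determines $k^*$.

(b) Let $N=n^{1+\lceil7/\delta\rceil}$, and split the inputs into $n$ equal blocks with averages $t_u$. For each edge $uv$, create $Nn^5$ pairs with $z=\tau n^{-2}(t_u-t_v)$. The weights are admissible, and $K\le Nn^7\le N^{1+\delta}$. By (19), the log-likelihood is
$$K\ln f(0)+\kappa_f\tau^2Nn\Big(\sum_{\text{edges }uv}(t_u-t_v)^2+o(1)\Big).$$
The sum is convex in $t$, so its maximum is the size of a maximum cut. The maximum log-likelihood differs from $\ln Z$ by at most $N\ln2=o(Nn)$. So a factor-2 approximation to $Z$ determines that size. □

## 6 Discussion

Theorem 5 belongs to a line of work on Ising models under spectral conditions. The condition of Eldan, Koehler and Zeitouni [6] bounds the width of the spectrum. Koehler, Lee and Risteski [12] allow large eigenvalues of the sign considered here, at a cost exponential in their sum, and Mikulincer and Sohn [15] treat a single such eigenvalue. The closest result is that of Guo, Spielman and Zhang [8]. They prove rapid mixing when the entrywise hyperbolic tangent of the coupling matrix has largest eigenvalue below one. If we know only that $A\succeq0$ and $A_{jj}\le c$, the cubic term of the hyperbolic tangent can contribute an eigenvalue of order $Nc^3$. This happens for $A_{jk}=c\cos(2\pi(j-k)/N)$. Their criterion therefore covers the whole class only for $c=O(N^{-1/3})$, whereas Theorem 5 reaches $c=c_N$. On the other hand, it applies to many models outside this class and gives a better spectral gap.

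Several of our tools are borrowed. Conditioning on a Gaussian observation is stochastic localization [5]. Alternating between $X$ and $W$ is the proximal sampler of [13], which we use only in the analysis. The use of log-concavity of the smoothed variable goes back to Bauerschmidt and Bodineau [4]. The role of $1/\ln N$, and the periodic ripple in Section 5, parallel the smoothing of lattices by Gaussians [14]. The step we believe to be new is Lemma 4, together with its use in Theorems 5 and 6.

Our results have limitations. The bounds of [11] are deterministic and need only a monotone transfer function. Ours hold with high probability and require regularity, which excludes noisy-OR without a leak. We have made no attempt to obtain practical constants or running times, and Theorem 6 does not address weights of order $1/\sqrt N$. Finally, a factor of order $(\ln\ln N)^2$ separates Theorem 7 from Theorem 8(a). It comes entirely from the logarithm in Lemma 2, and we do not know whether it can be removed.
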